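# LIMIT LAWS OF NEAREST NEIGHBOR DENSITY ESTIMATORS WITH GENERAL BOUNDED KERNELS

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*** Suppose that $X_1,X_2,\ldots$ are independent observations from a density $f$ on $R^p$. Fix a point $z$ and a norm $\|\cdot\|$. Write $S(r)$ for the closed ball of radius $r$ about $z$, $cr^p$ for its volume, and $H(r)$ for its probability. We assume throughout that

$$f\text{ is continuous at }z,\qquad f(z)>0,\qquad k(n)\to\infty,\qquad k(n)/n\to0, \tag{1.1}$$

where the $k=k(n)$ are positive integers, and that

$$K\text{ is a bounded density on }R^p\text{ which vanishes for }\|u\|>1. \tag{1.2}$$

If $R(n)$ is the $k$th smallest of $\|X_1-z\|,\ldots,\|X_n-z\|$, the nearest neighbor estimator with kernel $K$ is

$$f_n(z)=\frac1{nR(n)^p}\sum_{i=1}^nK\Big(\frac{z-X_i}{R(n)}\Big).$$

The uniform kernel gives the estimator of Loftsgaarden and Quesenberry [4]. Put $w_f(r)=\sup_{S(r)}|f-f(z)|$. Moore and Yackel [7, Theorem 3] proved that $k^{1/2}(f_n(z)-f(z))$ has limit law $N(0,cf^2(z)\int K^2)$ for every kernel (1.2), provided that

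$$k^{1/2}\,w_f\big(C(k/n)^{1/p}\big)\to0\quad\text{for every }C>0. \tag{1.3}$$

We ask how far their theorem extends beyond (1.3).

Once (1.3) is dropped, the centering must allow for bias. For large $n$ define $r(n)$ by $H(r(n))=k/n$, and put

$$m(r)=\int K(u)f(z-ru)\,du,\qquad m_n=m(r(n)).$$

The natural extension is

$$\mathcal L\{k^{1/2}(f_n(z)-m_n)\}\to N\Big(0,\;cf^2(z)\int K^2\Big). \tag{1.4}$$

For the bandwidth estimator, which uses $r(n)$ in place of $R(n)$, this holds under (1.1) and (1.2) alone (Parzen [8], Cacoullos [3]). One might therefore expect that (1.3) serves only to remove the bias. We will see that this is false, even if any norming is allowed. Call $f_n(z)$ *asymptotically normal* if $a_n(f_n(z)-b_n)$ has limit law $N(0,1)$ for some constants $a_n>0$ and $b_n$.

For smooth $f$, Mack and Rosenblatt [6] expanded the bias and variance of $f_n$, and Mack [5] studied its normality. Biau et al. [2] proved a central limit theorem for a related weighted estimator. To our knowledge, necessary and sufficient conditions on $K$ have not been given, nor has a nonnormal limit been found under (1.1) and (1.2). The closest phenomenon is the great variety of limit laws found by Balkema and de Haan [1] for order statistics from irregular distributions. Our mechanism is different, since the order statistic $R(n)$ is always asymptotically normal under (1.1).

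Section 2 isolates the effect of the random radius. Sections 3 and 4 classify kernels by means of the dilations $D_hK(u)=e^{ph}K(e^hu)$ and the quantities

$$V_1=\sup_{h>0}\frac1h\int|D_hK-K|,\qquad V_2=\sup_{h>0}\frac1h\int|D_hK-2K+D_{-h}K|.$$

Clearly $V_2\le2V_1$. Finiteness of $V_1$ is bounded variation in the radial direction. Finiteness of $V_2$ is a radial form of Zygmund's second difference condition [9]. We prove that (1.4) holds for all $f$ and $\{k(n)\}$ if and only if $V_1<\infty$. We also prove that $f_n(z)$ is asymptotically normal for all $f$ and $\{k(n)\}$ if and only if $V_2<\infty$. The kernels in common use have $V_1<\infty$. There is an intermediate class for which normality always holds but the variance in (1.4) can be wrong.

Section 5 shows how much (1.3) can be weakened for the whole class (1.2). If convergence to zero is replaced by boundedness, (1.4) still holds. Suppose instead that $w_f$ is bounded only by a doubling modulus $w$ for which $k^{1/2}w((k/n)^{1/p})\to\infty$, however slowly. Then there is a continuous kernel for which *every distribution on the line* is the limit law of $a_n(f_n(z)-f(z))$ for some such $f$ and some $a_n$. The convergence is along the full sequence of sample sizes.

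Section 6 treats densities which are Hölder of order $\beta\le1$ throughout a neighborhood of $z$. The exact range in which normality holds for all such densities and all kernels is $k(n)=O(n^{2\beta/(2\beta+p(1-\beta))})$. Condition (1.3) gives $k(n)=o(n^{2\beta/(2\beta+p)})$.

**2. *The effect of the random radius.*** Write $\theta=f(z)$ and $\tau^2=c\int K^2-1$. By the Schwarz inequality $\tau^2\ge0$, with equality only if $K$ is a.e. uniform. We work on a logarithmic scale, setting

$$M(t)=m(e^{-t}),\qquad T_n=-\log R(n),\qquad t_n=-\log r(n),$$

$$\varepsilon_n=\frac1{pk^{1/2}},\qquad U_n=\frac{T_n-t_n}{\varepsilon_n}.$$

The letters $Z,Z'$ denote independent standard normal variables.

LEMMA 1. *The law of $U_n$ tends to $N(0,1)$ in total variation, and*

$$k^{1/2}(f_n(z)-M(T_n))/\theta=U_n+W_n, \tag{2.1}$$

*where $(U_n,W_n)\to(Z,\tau Z')$ in law.*

PROOF. Let $Q=k/(nH(R(n)))$. Since $H(R(n))$ has the beta $(k,n-k+1)$ distribution, the density of $k^{1/2}\log Q$ at $x$ is proportional to $y^k(1-y)^{n-k}$, where $y=(k/n)\exp(-xk^{-1/2})<1$. Its logarithm is concave in $x$, has derivative zero at $0$, and has second derivative

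$$-\frac{(n-k)y}{k(1-y)^2}\to-1$$

locally uniformly. The density therefore tends locally uniformly to the standard normal density.

By continuity of $f$ at $z$, $H(r')-H(r)=(\theta+o(1))c(r'^p-r^p)$ uniformly for $0<r<r'\to0$. Hence $\ell(t)=-\log H(e^{-t})$ is Lipschitz for large $t$, and $\ell'(t)\to p$ where the derivative exists. Now

$$k^{1/2}\log Q=J_n(U_n),\qquad J_n(u)=k^{1/2}[\ell(t_n+\varepsilon_nu)-\ell(t_n)].$$

Here $J_n$ is nondecreasing, $J_n(0)=0$, and $J_n'\to1$ locally uniformly. A change of variables gives the first assertion. It also follows that $k^{1/2}(Q-1)=U_n+o_P(1)$.

We next condition on the radius, as in [7, Section 4]. Given $R(n)=r$, the observations $Y_1,\ldots,Y_{k-1}$ interior to $S(r)$ are independent with density $f/H(r)$. The variables

$$\zeta_i=H(r)r^{-p}K((z-Y_i)/r)$$

have mean $m(r)$ and are uniformly bounded for small $r$. Their variance tends to $\theta^2\tau^2$ as $r\to0$. The observation on the boundary contributes one more bounded term, so

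$$k^{1/2}(f_n(z)-M(T_n))=Qk^{-1/2}\sum_{i<k}(\zeta_i-M(T_n))+M(T_n)k^{1/2}(Q-1)+o_P(1).$$

The conditional characteristic function of $k^{-1/2}\sum(\zeta_i-M(T_n))$ tends in probability to that of $N(0,\theta^2\tau^2)$. Since $U_n$ is a function of $R(n)$, while $Q\to1$ and $M(T_n)\to\theta$ in probability, the lemma follows. ∎

Define the nonrandom functions

$$G_n(u)=k^{1/2}[M(t_n+\varepsilon_nu)-M(t_n)]/\theta.$$

Then

$$k^{1/2}(f_n(z)-m_n)/\theta=U_n+W_n+G_n(U_n). \tag{2.2}$$

In particular, (1.4) holds whenever $G_n\to0$ locally uniformly.

Since $M(t+h)=\int D_hK(u)f(z-e^{-t}u)\,du$ and $\int D_hK=1$, we have for $|h|\le1$ and large $t$

$$|M(t+h)-M(t)|\le w_f(e^{1-t})\int|D_hK-K|, \tag{2.3}$$

$$|M(t+h)-2M(t)+M(t-h)|\le w_f(e^{1-t})\int|D_hK-2K+D_{-h}K|. \tag{2.4}$$

Dilation is continuous in $L^1$, so the integral in (2.3) tends to zero with $h$ for every $K$.

**3. *Asymptotic variance, fixed kernel case.*** We first determine the kernels for which (1.4) needs no further hypothesis.

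THEOREM 1. (a) *If $V_1<\infty$, then (1.4) holds for all $f$ and $\{k(n)\}$ satisfying (1.1).*

(b) *If $V_1=\infty$, then for every $\{k(n)\}$ satisfying (1.1) there is a continuous density with $f(z)=1$ such that each $N(0,\sigma^2)$ with $\sigma^2\ge c\int K^2-1$ is the limit law of a subsequence of $k^{1/2}(f_n(z)-m_n)$.*

The example is built by the classical gliding hump method, which we record in a form that can be used again. A *test function* is a continuous $\phi$ with compact support in $R^p\setminus\{0\}$. Put

$$\mu_\phi(t)=\int K(u)\phi(e^{-t}u)\,du=\int\phi\,D_tK.$$

Then $|\mu_\phi|\le\sup|\phi|$, and $\mu_\phi(t)\to0$ as $t\to\pm\infty$. Translating $\mu_\phi$ amounts to dilating $\phi$. If $\phi$ is smooth, so is $\mu_\phi$, and its derivative is the function associated with $-u\cdot\nabla\phi(u)$.

LEMMA 2. *Let $\mathcal P_1,\mathcal P_2,\ldots$ be sets of pairs $(n,\phi)$, where $\phi$ is a test function. Suppose each $\mathcal P_j$ contains a sequence along which $n\to\infty$ and $\sup|\phi|\to0$. Then there are pairs $(n_j,\phi_j)\in\mathcal P_j$ with $n_1<n_2<\cdots$, and a continuous density with $f(z)=1$, such that*

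$$|M(t_{n_j}+h)-1-\mu_{\phi_j}(h)|\le1/k(n_j)\qquad\text{for }|h|\le1. \tag{3.1}$$

PROOF. Fix a smooth $\chi_0$ equal to $1$ for $\|u\|\le3$ and to $0$ for $\|u\|\ge4$. Fix also a smooth density $\chi_1$ supported in $4\le\|u\|\le5$. The function $\tilde\phi=\phi\chi_0-(\int\phi\chi_0)\chi_1$ has integral zero, agrees with $\phi$ for $\|u\|\le3$, and is bounded by a fixed multiple of $\sup|\phi|$. To a pair $(n,\phi)$ with $|\phi|\le\frac12$ associate $\rho$ and $\psi$ by

$$\rho^p\Big(c+\int_{\|u\|\le1}\phi\Big)=\frac{k(n)}n,\qquad\psi(x)=\tilde\phi\Big(\frac{z-x}\rho\Big). \tag{3.2}$$

Let $f_0$ be a smooth density with compact support which equals $1$ near $z$. Choose the pairs successively so that $n_j$ increases, $|\psi_j|\le2^{-j}$, and $f_0=1$ on $S(5\rho_1)$. For all $i<j$ require also that

$$5\rho_j\le\rho_i,\qquad\psi_i=0\text{ on }S(5\rho_j),\qquad(\sup K)(e/\rho_i)^p\int|\psi_j|\le2^{-j}/k(n_i).$$

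This is possible because $\rho\to0$ as $n\to\infty$. Then $f=f_0+\sum\psi_j$ is a continuous density, positive on $S(5\rho_1)$, with $f(z)=1$.

The terms preceding $\psi_j$ vanish on $S(5\rho_j)$. Those following it are supported in $S(\rho_j)$ and have integral zero. Thus (3.2) gives $H(\rho_j)=k(n_j)/n_j$, that is, $r(n_j)=\rho_j$. For $|h|\le1$, the contributions of $f_0$ and $\psi_j$ to $M(t_{n_j}+h)$ are $1$ and $\mu_{\phi_j}(h)$. The later terms contribute at most $1/k(n_j)$ in absolute value. ∎

PROOF OF THEOREM 1. If $V_1<\infty$, (2.3) gives

$$|G_n(u)|\le V_1|u|\,w_f(er(n))/(p\theta)\qquad\text{for }|\varepsilon_nu|\le1.$$

This proves (a).

For (b), suppose that $|\mu_\phi'(0)|\le C\sup|\phi|$ for all smooth test functions. By dilation the same bound holds for $\mu_\phi'(t)$, so $|\int\phi(D_hK-K)|\le Ch\sup|\phi|$. Taking the supremum over $\phi$ gives $V_1\le C$. Hence when $V_1=\infty$ there are, for each real $b$, smooth test functions of arbitrarily small supremum with $\mu_\phi'(0)=pb$. For each of these, $k^{1/2}[\mu_\phi(\varepsilon_nu)-\mu_\phi(0)]\to bu$ locally uniformly.

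Let $\{b_j\}$ enumerate the rationals, and let $\mathcal P_j$ consist of the pairs satisfying

$$|k^{1/2}[\mu_\phi(\varepsilon_nu)-\mu_\phi(0)]-b_ju|\le1/j\qquad\text{for }|u|\le j.$$

Lemma 2 supplies a density for which $G_{n_j}(u)-b_ju\to0$ locally uniformly. Along a subsequence on which $b_j\to b$, the limit law in (2.2) is $N(0,(1+b)^2+\tau^2)$. Since $b$ is arbitrary, (b) follows. ∎

If $K$ is nonincreasing along rays from the origin, then $K(e^hu)$ is at $L^1$ distance $1-e^{-ph}$ from both $K$ and $D_hK$. So $V_1\le2p$, and part (a) covers all such kernels, including the uniform one.

**4. *Asymptotic normality, fixed kernel case.*** A linear $G_n$ changes the variance in (2.2) but preserves normality. This is why second differences enter the next result.

THEOREM 2. (a) *If $V_2<\infty$, then $f_n(z)$ is asymptotically normal for all $f$ and $\{k(n)\}$ satisfying (1.1).*

(b) *Let $V_2=\infty$, and let $\{k(n)\}$ satisfy (1.1) and $k(n+1)=O(k(n))$. Then there are a continuous density with $f(z)=1$ and constants $a_n>0$ such that a subsequence of $a_n(f_n(z)-m_n)$ has limit law $\chi_1^2$. In particular, $f_n(z)$ is not asymptotically normal.*

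For (b) we need a function $\mu_\phi$ with a sharply curved critical point. Write $\Delta_h^2g(t)=g(t+h)-2g(t)+g(t-h)$.

LEMMA 3. *Let $V_2=\infty$. For arbitrarily large $A$ there is a smooth test function $\phi$ such that, with $a=\mu_\phi''(0)$ and an absolute constant $C$,*

$$|\phi|\le2A^{-1/2},\qquad\mu_\phi'(0)=0,\qquad a\ge A^{3/2}/32,\qquad\sup|\mu_\phi'''|\le CA^{-1/2}a^2.$$

PROOF. Since $V_2=\infty$, there are smooth test functions bounded by $1$ whose associated functions $\mu$ make

$$A=\sup_{t,\;h>0}|\Delta_h^2\mu(t)|/h$$

arbitrarily large. For each of them $A$ is finite, because $\mu'$ is bounded. Choose $t$ and $h$ with $|\Delta_h^2\mu(t)|\ge Ah/2$. As $|\mu|\le1$, we have $h\le8/A$.

Let $\omega$ be a fixed smooth even density supported in $[-1,1]$. Let $\omega_\delta$ be its rescaling to $[-\delta,\delta]$, where $\delta=h/16$. The function $\nu=\omega_\delta*\omega_\delta*\mu$ is again associated with a smooth test function bounded by $1$, namely an average of dilates of the original one. By evenness,

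$$\nu-\mu=\tfrac12\int(\omega_\delta*\omega_\delta)(s)\,\Delta_s^2\mu\,ds,\qquad(\omega_\delta*\mu)''=\tfrac12\int\omega_\delta''(s)\,\Delta_s^2\mu\,ds.$$

The first identity gives $|\nu-\mu|\le A\delta$, so that $|\Delta_h^2\nu(t)|\ge Ah/4$. After a change of sign if necessary, there is therefore a point $x$ with

$$\nu''(x)\ge A/(4h).$$

The second identity gives

$$|\nu'''|=|\omega_\delta'*(\omega_\delta*\mu)''|\le C'A/h^2.$$

It remains to remove the first derivative. If $\nu'(x)=0$, take $g(s)=\nu(x+s)$. Otherwise recall that $\nu'$ tends to zero at $\pm\infty$. If $\nu'(x)>0$, let $y$ be the nearest point to the right of $x$ at which $\nu'(y)=\nu'(x)$. If $\nu'(x)<0$, let $y$ be the nearest such point to the left. In both cases $\nu''(y)\le0$, and we take $g(s)=\nu(x+s)-\nu(y+s)$.

In every case $g$ is associated with a smooth test function bounded by $2$, and

$$g'(0)=0,\qquad g''(0)\ge A/(4h),\qquad|g'''|\le2C'A/h^2.$$

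Divide that test function by $A^{1/2}$ and use $h\le8/A$. ∎

PROOF OF THEOREM 2. (a) If $\tau=0$ the kernel is uniform and Theorem 1 applies, so assume $\tau>0$.

A continuous function whose second differences within a compact interval are bounded by $\eta$ lies within $\eta$ of its chord. To see this, subtract the chord. Then take the second difference centered at a point of maximum modulus, with step equal to the distance to the nearer endpoint.

By (2.4), the second differences of $G_n$ within any fixed interval tend uniformly to zero. Since $G_n(0)=0$, it follows that $G_n(u)-uG_n(1)\to0$ locally uniformly. The right side of (2.2) is therefore

$$(1+G_n(1))U_n+W_n+o_P(1).$$

Divide by $[(1+G_n(1))^2+\tau^2]^{1/2}$, which is at least $\tau$. By Lemma 1 the quotient has limit law $N(0,1)$ along every subsequence on which $G_n(1)$ converges in $[-\infty,\infty]$. It therefore has this limit along the full sequence.

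(b) Given $A$, $\phi$ and $a$ from Lemma 3, let $n$ be the first index with $\varepsilon_n\le A^{1/4}/a$. As $A\to\infty$ we have $A^{1/4}/a\to0$, so $n\to\infty$. Since $k(n)/k(n-1)$ is bounded, $a\varepsilon_n$ is of exact order $A^{1/4}$. Taylor's formula gives

$$k^{1/2}[\mu_\phi(\varepsilon_nu)-\mu_\phi(0)]=\frac{a\varepsilon_n}{2p}\big(u^2+O(A^{-1/4}|u|^3)\big).$$

Apply Lemma 2 with $\mathcal P_j$ the set of these pairs having $A\ge j$. We obtain a density and constants $B_j\to\infty$ such that $G_{n_j}(u)/B_j\to u^2$ locally uniformly. By (2.2),

$$k(n_j)^{1/2}(f_{n_j}(z)-m_{n_j})/B_j\to Z^2\quad\text{in law}.$$

The last assertion follows from the convergence of types theorem. ∎

Both of the exceptional classes contain simple kernels. Take $K(u)$ proportional to $1+q(s)$ for $0<\|u\|<1$, where $s=-\log\|u\|$, and zero elsewhere. Replacing $D_hK(u)$ by $K(e^hu)$ changes the integrals defining $V_1$ and $V_2$ by $O(h)$.

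If $q(s)=\sin\log s$, then $\int_0^1|q'|=\infty$, so $V_1=\infty$ by Fatou's lemma. But $|\Delta_h^2q(s)|\le8h^2/s^2$ for $s>2h$, and the range $|s|\le2h$ contributes $O(h)$, so $V_2<\infty$.

If $q(s)=\sin(1/s)$, then for $h^{1/2}\le s\le2h^{1/2}$,

$$\Delta_h^2q(s)=-2(1-\cos(h/s^2))\sin(1/s)+O(h^{1/2}).$$

This range contributes an amount of order $h^{1/2}$, so $V_2=\infty$.

**5. *Limit laws, general case.*** We now ask for conditions which, like (1.3), serve for all kernels. Let $w$ be positive and nondecreasing on $(0,\infty)$, with $w(0+)=0$ and $w(2r)\le Cw(r)$. Let $\mathcal F(w)$ be the class of densities with $f(z)>0$ and $w_f(r)\le w(r)$ for all small $r$. Put

$$\delta_n=k^{1/2}w\big((k/n)^{1/p}\big).$$

The theorem of Moore and Yackel covers $\mathcal F(w)$ when $\delta_n\to0$.

THEOREM 3. *Let $\{k(n)\}$ satisfy (1.1).*

(a) *If $\{\delta_n\}$ is bounded, then (1.4) holds for every kernel (1.2) and every $f\in\mathcal F(w)$.*

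(b) *If $\delta_n\to\infty$, there is a continuous kernel (1.2), depending on $w$ and $\{k(n)\}$, with the following property. For every distribution $F$ on the line there are a continuous $f\in\mathcal F(w)$ and constants $a_n>0$ such that*

$$\mathcal L\{a_n(f_n(z)-f(z))\}\to F.$$

*If $\delta_n\to\infty$ only along a subsequence, the same is true along that subsequence.*

Thus boundedness of $\{\delta_n\}$ is necessary and sufficient for asymptotic normality with all kernels and all $f\in\mathcal F(w)$.

PROOF. For (a), $k^{1/2}w_f(er(n))$ is bounded, so (2.3) gives $G_n\to0$ locally uniformly.

For (b) we will make $M$ oscillate many times within the range of fluctuation of $T_n$, with values distributed according to $F$. The frequency must increase with $n$, and the distribution must be preserved as one frequency gives way to the next. The proof has four steps. In the subsequence case, restrict $n$ to the subsequence throughout.

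*The kernel.* Put $s_n=p^{-1}\log(cn/k)$. Then $s_n\to\infty$ and $k^{1/2}w(e^{-s_n})\to\infty$. Choose $L_1<L_2<\cdots$ so that

$$L_{j+1}-L_j\ge4^j,\qquad k^{1/2}w(e^{-s_n})\ge8^j\text{ whenever }s_n\ge L_j. \tag{5.1}$$

Then, starting with $N_0=1$, choose $N_j$ so that

$$N_j\ge16^jN_{j-1},\qquad N_j\varepsilon_n\ge j\text{ whenever }s_n\le L_{j+1}. \tag{5.2}$$

The last requirement involves only finitely many $n$. For $j\ge1$ let

$$\Lambda_j=\{aN_j+bN_{j+1}:a,b\text{ integers},\ |a|,|b|\le2j+1\},\qquad\Lambda=\bigcup_j\Lambda_j.$$

The $(4j+3)^2$ numbers listed in $\Lambda_j$ are distinct. Moreover, for $j\ge2$,

$$|\xi-\xi'|\ge N_{j-1}/2\qquad\text{if }\xi\in\Lambda_j\setminus\{0\},\ \xi'\in\Lambda,\ \xi'\ne\xi. \tag{5.3}$$

Indeed, $\xi-\xi'$ is an integer combination of the $N_l$ with coefficients at most $4l+2$ in modulus. Its last nonzero coefficient has index at least $j-1$, and by (5.2) the earlier terms total at most half of that term.

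Set $d(0)=1$. For nonzero $\xi\in\Lambda$, let $d(\xi)$ be the sum of $2^{-j-1}(4j+3)^{-2}$ over those $j$ for which $\xi\in\Lambda_j$. Then $d$ is even and $\sum_{\xi\ne0}d(\xi)\le\frac12$. Fix a smooth density $v$ with compact support in $(0,1)$, and define

$$\kappa(s)=C_0v(s)\sum_{\xi\in\Lambda}d(\xi)e^{-i\xi s},$$

where $C_0$ makes $\kappa$ a density. Our kernel is

$$K(u)=\frac{\kappa(-\log\|u\|)}{pc\|u\|^p},\qquad K(0)=0. \tag{5.4}$$

It is continuous, satisfies (1.2), and does not depend on $F$. If $f(x)=1+\Phi(-\log\|x-z\|)$ near $z$, then for large $t$

$$M(t)=1+\int\kappa(s)\Phi(t+s)\,ds. \tag{5.5}$$

*The oscillation.* Let $X,Y$ be independent and uniform on the circle of length $2\pi$, and let $g$ be a measurable function on the circle such that $g(X)$ has law $F$. Choose real trigonometric polynomials $g_j\to g$ in measure. By repeating terms, beginning with the zero polynomial, we may suppose that $g_j$ has degree at most $j$ and $|g_j|\le j$.

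For $0\le\alpha\le1$ let $I_\alpha$ be the indicator of the arc $[0,2\pi\alpha)$, and let $q_{j,\alpha}$ be its Fejér mean of degree $j$. Define

$$P_{j,\alpha}(x,y)=(1-q_{j,\alpha}(x+y))\,g_j(x)+q_{j,\alpha}(x+y)\,g_{j+1}(y).$$

This polynomial has degree at most $2j+1$ in each variable and is bounded by $j+1$. Its coefficients are Lipschitz in $\alpha$ with constant $2j+1$. Also $P_{j,0}=g_j(x)$ and $P_{j,1}=g_{j+1}(y)$.

The Fejér means converge to $I_\alpha$ in $L^1$ uniformly in $\alpha$, since the $I_\alpha$ form a compact set in $L^1$. So $P_{j,\alpha}(X,Y)$ differs by $o_P(1)$, uniformly in $\alpha$, from

$$(1-I_\alpha(X+Y))g(X)+I_\alpha(X+Y)g(Y).$$

This variable has law exactly $F$, because on the circle $X+Y$ is independent of $X$ and also independent of $Y$. Thus

$$\mathcal L\{P_{j,\alpha}(X,Y)\}\to F\quad\text{as }j\to\infty,\text{ uniformly in }\alpha. \tag{5.6}$$

Let $\eta(t)$ be piecewise linear with $\eta(L_j)=4^{-j}$. For $L_j\le t<L_{j+1}$ put $\alpha(t)=(t-L_j)/(L_{j+1}-L_j)$. Define coefficients $\gamma_\xi(t)$, zero for $\xi\notin\Lambda_j$, by the identity in $s$

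$$\eta(t)P_{j,\alpha(t)}(N_js,N_{j+1}s)=\sum_\xi\gamma_\xi(t)e^{i\xi s}.$$

The formulas for $P_{j,0}$ and $P_{j,1}$ show that each $\gamma_\xi$ is continuous across the points $L_j$.

On $[L_{j-1},L_{j+2}]$ only $O(j^2)$ of the $\gamma_\xi$ are not identically zero. Each of these is $O(j4^{-j})$, has Lipschitz constant $O(j16^{-j})$, and has $1/d(\xi)=O(j^22^j)$. On this interval, therefore,

$$\sum_\xi\frac{\sup|\gamma_\xi|}{d(\xi)}=O(j^52^{-j})=o(1),\qquad\sum_\xi\frac{\operatorname{Lip}\gamma_\xi}{d(\xi)}=o(4^{-j}). \tag{5.7}$$

*The density.* Write $(v\star A)(t)=\int v(s)A(t+s)\,ds$, and similarly for $\kappa$. These two operations commute. Set

$$A(t)=\int v(s)w(e^{-t-s})\,ds,\qquad A_0=C_0\,v\star A,\qquad A_1=\kappa\star A,$$

$$B=\kappa\star A_0=C_0\,v\star A_1.$$

By the doubling condition, each of these four functions is of exact order $w(e^{-t})$ and has derivative $O(w(e^{-t}))$. Put

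$$\Phi(t)=A_0(t)\gamma_0(t)+A_1(t)\sum_{\xi\ne0}\frac{\gamma_\xi(t)}{d(\xi)}e^{i\xi t}.$$

This function is real and continuous, and it is $o(w(e^{-t}))$ by (5.7). Hence there is a continuous density $f\in\mathcal F(w)$ with $f(z)=1$ which equals $1+\Phi(-\log\|x-z\|)$ for $x\ne z$ near $z$.

Let $j=j(n)$ satisfy $L_j\le s_n<L_{j+1}$, and let $|t-s_n|\le1$. In (5.5), replace each $\gamma_\xi(t+s)$ by $\gamma_\xi(s_n)$. By (5.7) the error is $o(4^{-j}w(e^{-t}))$. The term $\xi=0$ then contributes $B(t)\gamma_0(s_n)$. For nonzero $\xi\in\Lambda_j$, expand $\kappa$ and integrate by parts in all terms except that of frequency $\xi$. By (5.3),

$$\int\kappa(s)A_1(t+s)e^{i\xi s}ds=d(\xi)B(t)+O\big(w(e^{-t})/N_{j-1}\big).$$

By (5.2) and (5.7) these remainders also total $o(4^{-j}w(e^{-t}))$. Thus, uniformly for $|t-s_n|\le1$,

$$M(t)-1=B(t)\eta(s_n)\big[P_{j,\alpha(s_n)}(N_jt,N_{j+1}t)+o(1)\big]. \tag{5.8}$$

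*The limit.* Take $a_n=1/(B(s_n)\eta(s_n))$. By (5.1), $a_nk^{-1/2}\to0$. Since $f(z)=1$, we have $T_n-s_n\to0$ and hence $B(T_n)/B(s_n)\to1$ in probability. In view of (2.1) and (5.8), it remains to prove that

$$\mathcal L\{P_{j,\alpha(s_n)}(N_jT_n,N_{j+1}T_n)\}\to F. \tag{5.9}$$

Take $X,Y$ uniform on $[0,2\pi)$, independent of each other and of the sample. Let

$$T_n'=T_n+X/N_j+Y/N_{j+1}.$$

By (5.2), $|T_n'-T_n|\le4\pi\varepsilon_n/j$. By the first assertion of Lemma 1, the total variation distance between the laws of $T_n$ and $T_n'$ tends to zero. So we may prove (5.9) for $T_n'$.

Modulo $2\pi$, the pair $(N_jT_n+X,\;N_{j+1}T_n')$ is uniform on the torus, as is seen by conditioning on $T_n$ and $X$. Its first coordinate differs from $N_jT_n'$ by at most $2\pi N_j/N_{j+1}$. By Bernstein's inequality $P_{j,\alpha}$ has Lipschitz constant $O(j^2)$, so this difference has a negligible effect. Now (5.6) gives (5.9). ∎

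**6. *Asymptotic normality, Hölder case.*** The class $\mathcal F(w)$, like condition (1.3), compares $f(x)$ only with $f(z)$. Smoothness throughout a neighborhood allows more neighbors to be used.

THEOREM 4. *Let $0<\beta\le1$, let $\{k(n)\}$ satisfy (1.1), and consider the condition*

$$k(n)=O\big(n^{2\beta/(2\beta+p(1-\beta))}\big). \tag{6.1}$$

(a) *If (6.1) holds, then (1.4) holds for every kernel (1.2) and every density with $f(z)>0$ which is Hölder of order $\beta$ in a neighborhood of $z$.*

(b) *If (6.1) fails, there are a continuous kernel (1.2) and a density with $f(z)=1$, Hölder of order $\beta$ on $R^p$, for which $f_n(z)$ is not asymptotically normal.*

PROOF. Condition (6.1) says that $E_n=k^{(1-\beta)/2}(k/n)^{\beta/p}$ is bounded.

(a) Given $\eta>0$, write $K=K_1+K_2$, where $K_1$ is smooth and supported in the unit ball and $\int|K_2|\le\eta$. Estimate the contribution of $K_1$ as in (2.3), and that of $K_2$ by the Hölder condition. For $|h|\le1$ and large $t$ this gives

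$$|M(t+h)-M(t)|\le e^{-\beta t}\big(C_\eta|h|+C\eta|h|^\beta\big),$$

where $C$ does not depend on $\eta$. On any fixed interval, therefore, $|G_n|\le o(1)+C'\eta E_n$. Since $\eta$ is arbitrary, $G_n\to0$ locally uniformly.

(b) Choose $n_1<n_2<\cdots$ so that $E_{n_j}\ge8^j$ and the numbers $\xi_j=1/\varepsilon_{n_j}$ satisfy $\xi_j\ge\xi_{j-1}+4^j$, where $\xi_0=0$. Define $K$ by (5.4), now with

$$\kappa(s)=C_0v(s)\Big(1+\sum_{j\ge1}2^{-j-1}\cos\xi_js\Big).$$

Integration by parts gives $\int\kappa(s)e^{i\xi_js}ds=C_02^{-j-2}+O(4^{-j})$.

Let $\chi$ be smooth, have compact support, and equal $1$ on $[-1,2]$. With $s=-\log\|u\|$, put

$$\phi_j(u)=\eta_j\chi(s)\cos\xi_js,\qquad\eta_j=2^{-j}(k(n_j)/n_j)^{\beta/p}\xi_j^{-\beta}.$$

Then $\mu_{\phi_j}(h)=C_02^{-j-2}\eta_j(\cos\xi_jh+o(1))$ uniformly for $|h|\le1$. The constants $B_j=k(n_j)^{1/2}C_02^{-j-2}\eta_j$ are of order $4^{-j}E_{n_j}$, so they tend to infinity.

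Apply Lemma 2, taking every one of its sets to be $\{(n_j,\phi_j):j\ge1\}$. Along the subsequence which it selects, $G_{n_j}(u)/B_j\to\cos u-1$ locally uniformly. By (2.2), the normalized estimator has the limit $\cos Z-1$ along this subsequence. This law is nondegenerate and not normal, so $f_n(z)$ is not asymptotically normal.

Finally, consider the function $\psi$ which (3.2) associates with $(n_j,\phi_j)$. It is $O(\eta_j)$ and has Lipschitz constant $O(\eta_j\xi_j/\rho)$, where $\rho$ is of order $(k(n_j)/n_j)^{1/p}$. Its Hölder constant of order $\beta$ is therefore $O(\eta_j(\xi_j/\rho)^\beta)=O(2^{-j})$. These constants are summable, so the density of Lemma 2 is Hölder of order $\beta$. ∎

For $\beta=1$, (6.1) is no restriction. Thus for densities with bounded first derivatives near $z$, where [7] takes $k(n)=o(n^{2/(p+2)})$ and centers at $f(z)$, centering at $m_n$ gives the same limit for every kernel (1.2) and every sequence satisfying (1.1).
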